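# Optimizing F-Measures: How Far Apart Are the Two Approaches?

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the true label probabilities, an F-measure can be optimized by applying the best fixed threshold, or by maximizing its expectation on the test set at hand. Ye et al. (2012) proved that the two approaches are asymptotically equivalent, under a restriction on tied instances. We remove the restriction and determine the size of the gap. With $m$ expected positives in the test set, the worst-case expected gap is $\kappa/\sqrt m+O(1/m)$. Here $\kappa$ is an explicit function of the best population F-measure, and its maximum for $F_1$ is $0.1720\ldots$. The lower bound holds against every classifier that labels instances one at a time. For a fixed distribution, the square-root rate occurs exactly when the label probability has an atom at the optimal threshold. With margin exponent $\alpha$, the rate improves to $m^{-(1+\alpha)/2}$, and we find the exact constant in this case too.

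## 1. Introduction

F-measures combine precision and recall, and are a standard way to evaluate a classifier when positives are scarce. Since they are not averages over instances, they admit two notions of optimality. *Empirical utility maximization* (EUM) aims at the instance classifier with the best population F-measure. The *decision-theoretic approach* (DTA) of Lewis (1995) sees all $n$ test instances and chooses their labels jointly to maximize the expected F-measure.

Ye et al. (2012, Theorem 8) proved that the two optima have asymptotically the same expected and realized F-measures on i.i.d. test sets. Their statement has no rate, and it requires DTA to give equal labels to instances with equal probabilities. Dembczyński et al. (2017) extended the equivalence to a large family of metrics. Their bounds are of order $\sqrt{\log n/n}$, with constants that grow as positives become rare. Kotłowski et al. (2026) gave an online rule within $O(n^{-1/2})$ of the DTA optimum for linear-fractional metrics. They also proved a lower bound, but it concerns learning a classifier rather than the gap between the two optima.

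Each approach has also been analyzed separately. Zhao et al. (2013) and Lipton et al. (2014) identified the optimal EUM threshold. Chzhen (2019) and Della Vecchia (2026) estimated it from unlabeled data, and obtained fast rates for the *population* F-measure under a margin condition. For DTA, Dembczyński et al. (2017) and Schultheis et al. (2023) approximated the objective by replacing labels with their probabilities. For $F_1$, Wang & Dai (2025) bounded the error of such an approximation by a constant over the expected number of positives. Such bounds can be combined into square-root upper bounds on the gap. They do not give its worst case, and they cannot resolve a gap of order $1/n$ or smaller.

This paper gives matching upper and lower bounds. Section 2.1 collects approximation lemmas. In Section 2.2, we show that optimal predictions never split ties, so the restriction of Ye et al. can be dropped. Section 2.3 contains the main result, Theorem 6, which determines the worst-case gap with its exact leading constant. In Section 2.4, we prove fast rates and exact asymptotics for individual distributions. Section 3 works out examples.

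## 2. Theoretical Analysis

Let $(x_i,y_i)$, $1\le i\le n$, be i.i.d. copies of $(X,Y)$ with $Y\in\{0,1\}$ and $\pi_1=P(Y=1)>0$. Fix $\beta\in(0,\infty)$ and write

$$b=\beta^2,\quad \gamma=\frac b{1+b},\quad p(x)=P(1|x),\quad p_i=p(x_i),\quad \mu=\sum_i p_i,\quad m=\mathrm E\mu=n\pi_1 .$$

We abbreviate $p(X)$ to $p$. The indicator function is $\mathrm I(\cdot)$, and $Z$ is a standard normal variable. The letters $C,c$ denote positive constants that depend only on $\beta$ and may change between occurrences.

We identify a prediction with its set $A\subseteq\{1,\dots,n\}$ of predicted positives. The F-measures of a prediction $A$ and of a classifier $\theta$ are

$$F_\beta(A,\mathbf y)=\frac{(1+b)\sum_{i\in A}y_i}{|A|+b\sum_i y_i},\qquad F_\beta(\theta)=\frac{(1+b)\,\mathrm E[p\,\theta(X)]}{b\pi_1+P(\theta(X)=1)},$$

with $0/0=0$. Classifiers may depend on $n$ and $P$. They may also be randomized, since an independent coin can be appended to $X$.

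Let $f(A)=\mathrm E[F_\beta(A,\mathbf y)\mid\mathbf x]$, and let $A^*$ be any maximizer of $f$ over all $2^n$ predictions. A classifier $\theta$ predicts $B_\theta=\{i:\theta(x_i)=1\}$. Its *gap* is

$$G_n(\theta)=\mathrm E[f(A^*)-f(B_\theta)]\ge0 .$$

The convention $0/0=1$ would change $G_n$ by at most $(1-\pi_1)^n\le e^{-m}$. Proofs are deferred to the supplement that follows the conclusion.

### 2.1. Approximating Expected F-Measures

We first recall the EUM optimum, in the form given by Chzhen (2019). Let $\delta^*\in(0,1)$ be the unique root of $\mathrm E(p-\delta)_+=b\pi_1\delta$, and let $t^*(x)=\mathrm I(p(x)>\delta^*)$. Substituting this equation into the definition of $F_\beta(\theta)$ gives

$$(1+b)\delta^*-F_\beta(\theta)=\frac{(1+b)\,\mathrm E[\,|p-\delta^*|\,\mathrm I(\theta\ne t^*)]}{b\pi_1+P(\theta=1)} .\tag{1}$$

So $t^*$ is optimal, with value $F^*=(1+b)\delta^*$.

The same facts hold for the empirical distribution of the instances. Let

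$$g(A)=\frac{(1+b)\sum_{i\in A}p_i}{|A|+b\mu},\qquad H(\delta)=\sum_i\big[(p_i-\delta)_+-b\delta p_i\big].$$

Let $\hat\delta$ be the root of $H$, with $\hat\delta=0$ if $\mu=0$, and let $\hat A=\{i:p_i>\hat\delta\}$. Then $\max_A g(A)=g(\hat A)=(1+b)\hat\delta$. For $\mu>0$,

$$g(\hat A)-g(A)=\frac{(1+b)\sum_{i\in A\triangle\hat A}|p_i-\hat\delta|}{|A|+b\mu}.\tag{2}$$

One lemma on ratios relates these versions of the F-measure.

**Lemma 1.** *Let $(u_i,v_i)$ be independent pairs with $0\le u_i\le v_i\le1$. Put $U=\sum u_i$, $V=\sum v_i$, $\nu=\mathrm EV>0$, $\rho=\mathrm EU/\nu$ and $R=U/V$.*

*(a) $\mathrm E\,|R-\rho-(U-\rho V)/\nu|\le 3/(2\nu)$. In particular, $|\mathrm ER-\rho|\le3/(2\nu)$.*

*(b) For $\epsilon>0$, each of the events $\pm(R-\rho)\ge\epsilon$ has probability at most $e^{-\nu\epsilon^2/4}$.*

**Lemma 2.** *For every prediction $A$ and classifier $\theta$:*

*(a) $|f(A)-g(A)|\le 3/(2\gamma\mu)$ and $|\mathrm Ef(B_\theta)-F_\beta(\theta)|\le3/(2\gamma m)$.*

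*(b) $|\mathrm Ef(A^*)-\mathrm Eg(\hat A)|\le4/(\gamma m)$.*

*(c) For $\epsilon>0$, each of the events $\pm(1+b)(\hat\delta-\delta^*)\ge\epsilon$ has probability at most $e^{-\gamma m\epsilon^2/8}$.*

The first bound in (a) is a variant of that of Wang & Dai (2025). Estimates like (c) appear in Chzhen (2019) and Della Vecchia (2026).

### 2.2. Optimality of Thresholding in DTA

The ranking principle of Lewis (1995) says that an optimal prediction consists of the $k$ most probable instances, for some $k$. This leaves open whether the cut can fall inside a group of tied instances. Ye et al. excluded such cuts by a constraint. In fact they are never optimal, except in the degenerate case where every $p_i$ is zero.

**Theorem 3.** *If $\mu>0$, then every maximizer $A^*$ satisfies $p_i>p_j$ for all $i\in A^*$ and $j\notin A^*$.*

Thus DTA always thresholds the probabilities, at a level that depends on the test set. The next lemma locates this level.

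**Lemma 4.** *Suppose $\mu\ge1$.*

*(a) For $i\notin A$,*

$$\big|(f-g)(A\cup\{i\})-(f-g)(A)\big|\le \frac{C}{\mu(|A|+1+b\mu)} .$$

*(b) There is $C_0$, depending only on $\beta$, such that $|p_i-\hat\delta|\le C_0/\mu$ for every $i\in A^*\triangle\hat A$.*

The error $f-g$ can have order $1/\mu$, but by (a) it changes by only $O(1/\mu^2)$ when one predicted label changes. This cancellation is what lets us see gaps smaller than $1/m$.

### 2.3. A Sharp Equivalence Result

Call $P$ *three-point* if $p\in\{0,\delta^*,1\}$ almost surely. The equations $\mathrm Ep=\pi_1$ and $\mathrm E(p-\delta^*)_+=b\pi_1\delta^*$ then force

$$P(p=1)=\frac{b\delta^*\pi_1}{1-\delta^*},\qquad P(p=\delta^*)=\frac{(1-F^*)\pi_1}{\delta^*(1-\delta^*)} .\tag{3}$$

These distributions are the most favorable to DTA at every sample size.

**Lemma 5.** *For every $P$ there is a three-point distribution with the same $\pi_1$ and $F^*$. For every $n$, its value of $\mathrm Ef(A^*)$ is at least that of $P$.*

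Evaluating the three-point case gives our main result. Define

$$\kappa(F)=\sqrt{\frac{F(1-F)^3(1-\gamma F)}{2\pi\gamma}} .$$

**Theorem 6.** *For every $P$, every $n$ and every classifier $\theta$,*

$$G_n(\theta)\le F^*-F_\beta(\theta)+\frac{\kappa(F^*)}{\sqrt m}+\frac9{\gamma m}.$$

*If $P$ is three-point, then for every $n$ and every classifier $\theta$,*

$$G_n(\theta)\ge F^*-F_\beta(\theta)+\frac{\kappa(F^*)}{\sqrt m}-\frac9{\gamma m}.$$

Hence, over distributions with given $\pi_1$ and $F^*$, both $\sup_PG_n(t^*)$ and $\sup_P\inf_\theta G_n(\theta)$ are within $9/(\gamma m)$ of $\kappa(F^*)/\sqrt m$. Randomizing the classifier, or tuning it to $n$, does not improve the leading term. The bounds involve $n$ and $\pi_1$ only through their product, so they apply to arbitrarily rare classes.

We also obtain both parts of the theorem of Ye et al. in finite-sample form, without the constraint on ties.

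**Theorem 7.** *Let $F_\beta(\theta)=F^*$, $\eta\in(0,1)$ and $r=\sqrt{\ln(7/\eta)/(\gamma m)}$. With probability at least $1-\eta$, both of the following hold:*

*(a) $0\le f(A^*)-f(B_\theta)\le6r$.*

*(b) $|F_\beta(A^*,\mathbf y)-F_\beta(B_\theta,\mathbf y)|\le11r$.*

Integrating either tail bound gives a bound on $G_n(\theta)$. By Theorem 6, the factor $m^{-1/2}$ therefore cannot be improved in either part.

### 2.4. Fast Rates and Exact Asymptotics

The worst case has many instances exactly at the threshold. The gap is much smaller when few instances are near it.

**Theorem 8.** *There are $C,c>0$, depending only on $\beta$, such that the following holds for every $P$ and $n$. With $Q=\mathrm E[e^{-cm(p-\delta^*)^2}\mid Y=1]$,*

$$G_n(t^*)\le\frac{CQ}{F^*\sqrt m}+Ce^{-cm(F^*)^2},\qquad P(A^*\ne B_{t^*})\le\frac{CmQ}{F^*}+Ce^{-cm(F^*)^2}.$$

Suppose $P(|p-\delta^*|\le u\mid Y=1)\le Ku^\alpha$ for all $u>0$, a margin condition in the style of Audibert & Tsybakov (2007). Integration gives $Q\le K\Gamma(1+\alpha/2)(cm)^{-\alpha/2}$, so the gap is $O(m^{-(1+\alpha)/2})$. For $\alpha>2$, the two approaches output the *same prediction* with probability tending to one. If $p$ is bounded away from $\delta^*$, the gap is exponentially small.

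The last theorem shows that the exponent $(1+\alpha)/2$ is exact. Let

$$\sigma^2=\mathrm E\big[((p-\delta^*)_+-b\delta^*p)^2\big],\qquad d=b\pi_1+P(p>\delta^*),\qquad d'=b\pi_1+P(p\ge\delta^*).$$

**Theorem 9.** *Fix $P$ and let $n\to\infty$.*

*(a) Without further assumptions,*

$$\sqrt n\,G_n(t^*)\to\frac{(1+b)\sigma}{\sqrt{2\pi}}\Big(\frac1d-\frac1{d'}\Big).$$

*This limit is positive if and only if $P(p=\delta^*)>0$.*

*(b) If $P(|p-\delta^*|\le u)\sim Ku^\alpha$ as $u\downarrow0$, with $K,\alpha>0$, then*

$$n^{(1+\alpha)/2}\,G_n(t^*)\to\frac{(1+b)K\sigma^{1+\alpha}\,\mathrm E[Z_+^{1+\alpha}]}{(1+\alpha)\,d^{2+\alpha}}>0 .$$

*Both limits are unchanged if $G_n(t^*)$ is replaced by $\inf_\theta G_n(\theta)$.*

## 3. Examples

### 3.1. The Worst Case for $F_1$

For $\beta=1$ and $u=1-F$, we have $\kappa(F)^2=u^3(1-u^2)/(2\pi)$. This is largest at $u^2=3/5$, where $\kappa=0.1720\ldots$. So for every distribution,

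$$G_n(t^*)\le\frac{0.1721}{\sqrt{n\pi_1}}+\frac{18}{n\pi_1}.$$

For every $\pi_1\le0.127$, the masses in (3) with $F^*=1-\sqrt{3/5}$ sum to at most one, and so define a distribution. Under it, every classifier has gap at least $0.172/\sqrt{n\pi_1}-18/(n\pi_1)$. The remainder has not been optimized, and the leading term exceeds it only when $n\pi_1$ is above roughly $10^4$.

### 3.2. Mixtures of Gaussians and Other Smooth Models

Suppose $p$ has a density $\varrho$ that is continuous and positive at $\delta^*$. This holds for the mixtures of Gaussians in the experiments of Ye et al., where the log-odds are normal within each class. Theorem 9(b), with $\alpha=1$ and $K=2\varrho(\delta^*)$, gives

$$G_n(t^*)\sim\frac{(1+b)\varrho(\delta^*)\sigma^2}{2d^3\,n}.$$

For instance, let $\beta=1$ and let $p$ be uniform on $[0,1]$. Then $\delta^*=(3-\sqrt5)/2$, $d=\sqrt5/2$ and $\sigma^2=(1-\delta^*)^7/3$, so $nG_n(t^*)\to0.0082\ldots$.

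## 4. Conclusion

With known probabilities, the advantage of DTA over EUM is governed by the expected number of positives and by the mass near the optimal threshold. We found its exact leading term both in the worst case and under power-law margins.

Our analysis assumes i.i.d. data and a correct model. It would be useful to have equally sharp comparisons for estimated probabilities, for dependent labels, and for test sets with a bounded expected number of positives.

## Supplement: Proofs

We use two standard Chernoff bounds. First, a sum of independent $[0,1]$ variables with mean $a$ is below $a/2$ with probability at most $e^{-a/8}$. Second, let $w_i\le1$ be independent, with $\sum\mathrm Ew_i\le-a$, $\sum\mathrm Ew_i^2\le s$ and $0<a\le2s$. Then

$$P\Big(\sum w_i\ge0\Big)\le e^{-a^2/(4s)}.\tag{4}$$

This follows from $e^{\lambda w}\le1+\lambda w+\lambda^2w^2$ with $\lambda=a/(2s)$.

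### Proof of Lemma 1

(a) Let $L=U-\rho V$. Then $\mathrm EL=0$, and $L=(R-\rho)V$ even when $V=0$. For $0\le u\le v\le1$ with $v>0$,

$$(u-\rho v)^2\le(u-\rho v)^2/v\le u-2\rho u+\rho^2v .$$

The outer inequality also holds for $v=0$. Hence $\mathrm EL^2\le\nu\rho(1-\rho)\le\nu/4$. Also $\operatorname{Var}V\le\nu$. Now

$$R-\rho-L/\nu=(R-\rho)(\nu-V)/\nu .$$

Since $|R-\rho|\le1$, this identity gives $\|R-\rho\|_2\le3/(2\sqrt\nu)$. Applying Cauchy–Schwarz to its right side then gives (a).

(b) For the upper tail we may assume $\rho+\epsilon\le1$, and we take $w_i=u_i-(\rho+\epsilon)v_i$. For the lower tail we may assume $\rho\ge\epsilon$, and we take $w_i=(\rho-\epsilon)v_i-u_i$. In each case the event implies $\sum w_i\ge0$, and $|w_i|\le v_i$. Apply (4) with $a=\epsilon\nu$ and $s=\nu$. ∎

### Proof of Lemma 2

For $s\in\{0,1\}$ and $y\in[0,1]$, the pair

$$(u,v)=\big(sy,\ \gamma y+(1-\gamma)s\big)\tag{5}$$

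satisfies $0\le u\le v\le1$. Take $s_i=\mathrm I(i\in A)$. The ratio $R$ is then $F_\beta(A,\mathbf y)$, or $g(A)$ if each $y_i$ is replaced by $p_i$.

(a) Apply Lemma 1(a) conditionally on $\mathbf x$, where $\rho=g(A)$ and $\nu\ge\gamma\mu$. Then apply it unconditionally with $s_i=\theta(x_i)$, where $\rho=F_\beta(\theta)$ and $\nu\ge\gamma m$.

(b) By (a), $|\max f-\max g|\le\phi:=\min\{1,3/(2\gamma\mu)\}$. With $z=1-\mu/m\le1$,

$$\phi=\phi\,\frac\mu m\,(1+z)+\phi z^2\le\frac3{\gamma m}+z^2 .$$

Finally, $\mathrm Ez^2\le1/m$.

(c) We have $(1+b)\hat\delta\ge g(B_{t^*})$. So the lower tail follows from Lemma 1(b), using (5) with $s_i=t^*(x_i)$ and with $p_i$ in place of $y_i$.

For the upper tail, let $\delta=\delta^*+\epsilon/(1+b)$. We may assume $\delta\le1/(1+b)$, so that $b\delta\le\gamma$. If $\hat\delta\ge\delta$, then $H(\delta)\ge0$. Each summand of $H(\delta)$ has mean at most $-\gamma\epsilon\pi_1$. Its second moment is at most $\mathrm E(p-\delta^*)_++\gamma^2\pi_1\le2\gamma\pi_1$. Apply (4) with $a=\gamma\epsilon m$ and $s=2\gamma m$. ∎

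### Proof of Theorem 3

Write $S_{-a}=\sum_{l\ne a}y_l$. Conditioning on $y_a=1$ in each term of the numerator gives

$$f(A)=(1+b)\sum_{a\in A}p_a\,\mathrm E\Big[\frac1{|A|+b+bS_{-a}}\Bigm|\mathbf x\Big].\tag{6}$$

Let $i\in A^*$, $j\notin A^*$ and $k=|A^*|$. Exchanging $i$ for $j$ changes $f$ by

$$(1+b)(p_j-p_i)\,\mathrm E\Big[\Big(k+b+b\sum_{l\ne i,j}y_l\Big)^{-1}\Bigm|\mathbf x\Big].$$

So $p_i\ge p_j$ for all such pairs, which is Lewis's principle.

Suppose $p_i=p_j=q$. If $q=0$, deleting $i$ strictly increases $f$, because $f(A^*)>0$. If $q=1$, adding $j$ strictly increases the F-measure for every possible $\mathbf y$. So $0<q<1$.

We use the integral representation of reciprocal moments (Chao & Strawderman, 1972). For $t\in(0,1)$, put

$$w_a(t)=p_at^b\prod_{l\ne a}(1-p_l+p_lt^b),\qquad w=w_i=w_j,\qquad h=\sum_{a\in A^*}\Big(\frac{w_a}w-1\Big).$$

Consider $A_{k-1}=A^*\setminus\{i\}$, $A_k=A^*$ and $A_{k+1}=A^*\cup\{j\}$. Each satisfies $\sum_{a\in A_r}w_a=w\,(r+h)$. Use (6), the identity $1/z=\int_0^1t^{z-1}dt$, and integration by parts with $w(0)=0$ and $w(1)=q$. This gives

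$$\frac{f(A_r)}{1+b}=\int_0^1t^{r-1}w\,(r+h)\,dt=q+\int_0^1t^{r-1}w\,\varphi\,dt,\qquad\varphi=h-\frac{tw'}w .$$

The formula includes the case $r=0$. All integrals converge, because $w$ and $w\varphi$ are $O(t^b)$.

The function $\varphi$ is strictly decreasing. Indeed, for $a\in A^*$ we have $p_a\ge q$, so

$$\frac{w_a}w=\frac{p_a}q\cdot\frac{1-q+qt^b}{1-p_a+p_at^b}$$

is nonincreasing. Moreover,

$$\frac{tw'}w=b+b\sum_{l\ne i}\frac{p_lt^b}{1-p_l+p_lt^b}$$

has nondecreasing terms, and the term $l=j$ is strictly increasing.

Let $\lambda$ be the probability measure on $(0,1)$ with density proportional to $t^{k-2}(1-t)w(t)$. The inequality $f(A_k)\ge f(A_{k-1})$ says that $\int\varphi\,d\lambda\le0$. The inequality $f(A_k)\ge f(A_{k+1})$ says that $\int t\varphi\,d\lambda\ge0$. But $t$ and the strictly decreasing function $\varphi$ have negative covariance under $\lambda$, so

$$\int t\varphi\,d\lambda<\int t\,d\lambda\int\varphi\,d\lambda\le0 .$$

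This is a contradiction. ∎

### Proof of Lemma 4

All expectations in this proof are conditional on $\mathbf x$.

(a) Put $D=|A|+b\mu$ and $W_j=|A|+b+bS_{-j}$. Let $\psi_1(w)=1/(w+1)$ and $\psi_2(w)=1/(w(w+1))$. By (6),

$$\frac{f(A\cup\{i\})-f(A)}{1+b}=p_i\,\mathrm E\psi_1(W_i)-\sum_{j\in A}p_j\,\mathrm E\psi_2(W_j).$$

The corresponding expression for $g$ has $D$ in place of every $W_j$, and its two parts are each at most $1/(D+1)$. It therefore suffices to prove

$$|\mathrm E\psi(W)-\psi(D)|\le C\psi(D)/\mu\qquad\text{for }\psi\in\{\psi_1,\psi_2\}\text{ and }W=W_j .$$

Both functions are decreasing. They satisfy $0\le\psi''(w)\le6\psi(w)/w^2$, and $\psi(w)\le(\tilde w/w)^2\psi(\tilde w)$ for $w\le\tilde w$. The mean $\omega=\mathrm EW$ lies in $[D,D(1+1/\mu)]$, so $0\le\psi(D)-\psi(\omega)\le C\psi(D)/\mu$.

It remains to bound the mean of the nonnegative remainder $\psi(W)-\psi(\omega)-\psi'(\omega)(W-\omega)$. We split into two events.

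- On $\{W\ge\omega/2\}$, the remainder is at most $48\psi(\omega)(W-\omega)^2/\omega^2$. Since $\operatorname{Var}W\le b^2\mu\le\omega^2/\mu$, this event contributes at most $48\psi(\omega)/\mu$.
- The event $\{W<\omega/2\}$ implies $S_{-j}<\mathrm ES_{-j}/2$, so it has probability at most $e^{-(\mu-1)/8}$. Since $W\ge|A|+b\ge\omega/(1+\mu)$, the remainder on this event is at most $\psi(W)\le(1+\mu)^2\psi(\omega)$. The contribution is again at most $C\psi(\omega)/\mu$.

(b) Let $q=g(A^*)/(1+b)$ and $D=|A^*|+b\mu$. Lemma 2(a) and $f(A^*)\ge f(\hat A)$ give $\hat\delta-C/\mu\le q\le\hat\delta$.

Adding $i\notin A^*$ changes $g$ by $(1+b)(p_i-q)/(D+1)$ and does not increase $f$. By (a), $p_i\le q+C/\mu$. Deleting $i\in A^*$ changes $g$ by $(1+b)(q-p_i)/(D-1)$ and does not increase $f$. By (a), $p_i\ge q-C/\mu$. Comparing with $\hat A=\{i:p_i>\hat\delta\}$ proves (b). ∎

### Proof of Lemma 5

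Round $p$ at random to a value $p'$ with $\mathrm E[p'\mid p]=p$. Use $p'\in\{0,\delta^*\}$ if $p\le\delta^*$, and $p'\in\{\delta^*,1\}$ otherwise. Then $\mathrm Ep'=\pi_1$ and $\mathrm E(p'-\delta^*)_+=\mathrm E(p-\delta^*)_+$. So the distribution with label probability $p'$ has the same $\pi_1$, $\delta^*$ and $F^*$, and it is three-point.

For fixed $A$, $f(A)$ is affine in each $p_i$ separately. Hence $\max_Af(A)$ is convex in each $p_i$. Round the coordinates independently, one at a time, and apply Jensen's inequality at each step. This last step is an instance of the principle that more information cannot hurt a decision maker (Blackwell, 1953). ∎

### Proof of Theorem 6

Write $F=F^*$ and $\delta=\delta^*$, so that $\delta=(1-\gamma)F$ and $b\delta=\gamma F$. By Lemmas 2(a) and 5, it suffices to prove that for three-point $P$,

$$\Big|\mathrm Ef(A^*)-F-\frac{\kappa(F)}{\sqrt m}\Big|\le\frac{15}{2\gamma m}.\tag{7}$$

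Let $\theta_1=\mathrm I(p=1)$ and $\theta_2=\mathrm I(p>0)$. By (1), both have F-measure $F$. Since $0\le\hat\delta<1$, the set $\hat A$ is $B_{\theta_1}$ or $B_{\theta_2}$. Hence $g(\hat A)=\max_jg(B_{\theta_j})$.

Apply Lemma 1 to $g(B_{\theta_j})$, using (5) with $s_i=\theta_j(x_i)$ and with $p_i$ in place of $y_i$. For both values of $j$ we have $\rho=F$ and

$$U-\rho V=L:=\sum_i\xi_i,\qquad\xi_i=(p_i-\delta)_+-b\delta p_i .$$

By (3), the two values of $\nu=\mathrm EU/F$ are $\nu_1=\gamma m/(1-\delta)$ and $\nu_2=m/F$. Both are at least $\gamma m$, and

$$\frac1{\nu_1}-\frac1{\nu_2}=\frac{1-F}{\gamma m}.$$

Now $\max_jL/\nu_j=L/\nu_2+(1/\nu_1-1/\nu_2)L_+$ and $\mathrm EL=0$. Two applications of Lemma 1(a) therefore give

$$\Big|\mathrm Eg(\hat A)-F-\frac{1-F}{\gamma m}\,\mathrm EL_+\Big|\le\frac3{\gamma m}.\tag{8}$$

The variable $\xi_i$ equals $1-F$ when $p_i=1$, equals $-b\delta^2$ when $p_i=\delta$, and is zero otherwise. Using (3) and $1-F+b\delta^2=(1-\delta)(1-b\delta)$, we get

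$$s^2:=\operatorname{Var}L=m\,\frac{b\delta(1-F)(1-F+b\delta^2)}{1-\delta}=m\gamma F(1-F)(1-\gamma F).$$

Goldstein (2010) proved that if $L$ is a sum of independent mean-zero variables $\xi_i$ with total variance $s^2>0$, then the Wasserstein-1 distance between $L$ and $sZ$ is at most $\sum\mathrm E|\xi_i|^3/s^2$. Here this is at most $1$, because $|\xi_i|\le1$. Since $\mathrm EL_+=\mathrm E|L|/2$, we obtain

$$\big|\mathrm EL_+-s/\sqrt{2\pi}\big|\le1/2 .$$

This also holds when $s=0$. Substitute it into (8), note that $(1-F)s/(\gamma m\sqrt{2\pi})=\kappa(F)/\sqrt m$, and apply Lemma 2(b). The errors add up to at most $(3+\frac12+4)/(\gamma m)$, which proves (7). ∎

### Proof of Theorem 7

Both claims are trivial if $r\ge1/6$, so assume $r<1/6$. Write $B=B_\theta$. Each of the following seven events has probability at most $e^{-\gamma mr^2}=\eta/7$:

- $\mu<m/2$, by the first Chernoff bound.
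- $g(\hat A)\ge F^*+\sqrt8\,r$, by Lemma 2(c).
- $g(B)\le F^*-2r$, by Lemma 1(b).
- For each sign and each $A\in\{A^*,B\}$, the event that $\mu\ge m/2$ and $\pm(F_\beta(A,\mathbf y)-g(A))\ge\sqrt8\,r$. This follows from Lemma 1(b), conditionally on $\mathbf x$.

Suppose none of them occurs. By Lemma 2(a),

$$2\max_A|f(A)-g(A)|\le\frac6{\gamma m}\le6r^2\le r .$$

Together with $f(A^*)\ge f(B)$ and $g(A^*)\le g(\hat A)$, this gives $-r\le g(A^*)-g(B)\le(2+\sqrt8)r$. So the difference in (a) is at most $(3+\sqrt8)r<6r$. The difference in (b) is at most $(2+3\sqrt8)r<11r$. ∎

### Proof of Theorem 8

By enlarging $C$, we may assume that $m(F^*)^2$ exceeds any given constant depending on $\beta$. Write $B=B_{t^*}$ and define

$$\mathcal E=\{\mu\ge m/2,\ |\hat\delta-\delta^*|\le\delta^*/4\},\qquad\lambda=|\hat\delta-\delta^*|+2C_0/m,$$

$$J_i=\mathrm I(|p_i-\delta^*|\le\lambda),\qquad N=\sum_iJ_i .$$

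Lemma 2(c) and the first Chernoff bound give $P(\mathcal E^c)\le3e^{-cm(F^*)^2}$. On $\mathcal E$ we have $\mu\ge1$ and $\lambda\le\delta^*/2$.

*Reduction to $g$.* On $\mathcal E$, both $\hat A\triangle B$ and $A^*\triangle B$ lie in $\{i:J_i=1\}$, the latter by Lemma 4(b). Changing one index at a time, Lemma 4(a) gives

$$f(A^*)-f(B)\le g(A^*)-g(B)+CN/m^2\le g(\hat A)-g(B)+CN/m^2,$$

$$f(A^*)-f(B)\ge f(\hat A)-f(B)\ge g(\hat A)-g(B)-CN/m^2 .$$

Define $\ell(q,\delta)=(\delta-q)_+$ for $q>\delta^*$, and $\ell(q,\delta)=(q-\delta)_+$ for $q\le\delta^*$. By (2), on $\mathcal E$,

$$\Big|f(A^*)-f(B)-\frac{(1+b)\sum_i\ell(p_i,\hat\delta)}{|B|+b\mu}\Big|\le\frac{CN}{m^2}.\tag{9}$$

Since $\ell(p_i,\hat\delta)\le\lambda J_i$, it follows that $f(A^*)-f(B)\le C\lambda N/m$ on $\mathcal E$.

*Decoupling.* Replace $x_1$ by an independent copy, and let $\hat\delta'$ be the resulting value of $\hat\delta$. For $0\le\delta\le1/(1+b)$, the replacement changes $H(\delta)$ by at most $1$. The slope of $H$ is at most $-b\mu$. Hence, on $\mathcal E$,

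$$|\hat\delta-\hat\delta'|\le\frac2{bm},\qquad\lambda\le\Lambda:=|\hat\delta'-\delta^*|+\frac{2C_0+2/b}m.\tag{10}$$

The variable $\Lambda$ is independent of $x_1$. By Lemma 2(c) and Cauchy–Schwarz, for all $u\ge0$,

$$P(\Lambda\ge u)\le Ce^{-cmu^2},\qquad\mathrm E[\Lambda\,\mathrm I(\Lambda\ge u)]\le Cm^{-1/2}e^{-cmu^2}.\tag{11}$$

On $\mathcal E$, $J_1=1$ implies $p_1\ge\delta^*/2$. So $J_1\le(2p_1/\delta^*)\,\mathrm I(\Lambda\ge|p_1-\delta^*|)$ there. Also, $n\mathrm E[p_1h(p_1)]=m\mathrm E[h(p)\mid Y=1]$ for every bounded $h$. By symmetry in the indices and (11),

$$\mathrm E[N\,\mathrm I(\mathcal E)]\le CmQ/F^*,\qquad\mathrm E[\lambda N\,\mathrm I(\mathcal E)]\le C\sqrt m\,Q/F^* .$$

On $\mathcal E$, $A^*\ne B$ implies $N\ge1$. Adding $P(\mathcal E^c)$ now gives both claims. ∎

### Proof of Theorem 9

In this proof, constants may also depend on $P$.

(a) Fix $v\ne0$. When $\mu>0$, we have $\sqrt n(\hat\delta-\delta^*)\le v$ exactly when $H(\delta^*+v/\sqrt n)\le0$. By the central limit theorem, $H(\delta^*)/\sqrt n$ converges in law to $\sigma Z$.

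The difference $[H(\delta^*+v/\sqrt n)-H(\delta^*)]/\sqrt n$ has variance $O(1/n)$. Its mean tends to $-vd$ for $v>0$, and to $-vd'$ for $v<0$. Therefore

$$\sqrt n(\hat\delta-\delta^*)\to\sigma\big(Z_+/d-(-Z)_+/d'\big)\quad\text{in law}.\tag{12}$$

Lemma 2(c) gives uniform integrability, so the convergence also holds in Wasserstein-1 distance. By Lemma 2(a) and (b), uniformly in $\theta$,

$$G_n(\theta)=F^*-F_\beta(\theta)+(1+b)\mathrm E(\hat\delta-\delta^*)+O(1/n).$$

This gives the stated limit for both $G_n(t^*)$ and $\inf_\theta G_n(\theta)$. If $p$ has no atom at $\delta^*$, then $d=d'$. If it has one, then $d<d'$ and $\sigma>0$.

(b) Let $M(u)=P(|p-\delta^*|\le u)$. Then $M(u)\le Cu^\alpha$ for all $u\ge0$, and $d=d'$. Also $\sigma>0$, because $(p-\delta^*)_+-b\delta^*p$ is nonzero for $p$ near $\delta^*$. Put $\tau=\sigma/d$.

*The gap of $t^*$.* We keep the notation of the previous proof. By Hoeffding's inequality, outside an event of probability $O(e^{-c\sqrt n})$, $\mathcal E$ holds and $(|B|+b\mu)/n$ is within $n^{-1/4}$ of $d$.

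The function $\ell$ is 1-Lipschitz in $\delta$. So by (10), on $\mathcal E$,

$$|\ell(p_1,\hat\delta)-\ell(p_1,\hat\delta')|\le(C/n)\,\mathrm I(\Lambda\ge|p_1-\delta^*|).$$

By (11), $P(\Lambda\ge|p_1-\delta^*|)=\mathrm EM(\Lambda)=O(n^{-\alpha/2})$. Taking expectations in (9) thus gives

$$G_n(t^*)=(1+o(1))\,\frac{1+b}d\,\mathrm E\ell(p_1,\hat\delta')+O(n^{-1-\alpha/2}).\tag{13}$$

For $v\ge0$, define

$$h_n^\pm(v)=\mathrm E\big(\pm\sqrt n(\hat\delta'-\delta^*)-v\big)_+,\qquad h(v)=\mathrm E(\tau Z-v)_+ .$$

By Wasserstein convergence in (12), $h_n^\pm\to h$ uniformly. By Lemma 2(c), all these functions are at most $Ce^{-cv^2}$. Taking the geometric mean of the two bounds gives $|h_n^\pm(v)-h(v)|\le\epsilon_ne^{-cv^2/2}$, with $\epsilon_n\to0$.

Put $T=\sqrt n|p_1-\delta^*|$. By independence, $\sqrt n\,\mathrm E[\ell(p_1,\hat\delta')\mid p_1]$ equals $h_n^+(T)$ if $p_1>\delta^*$, and $h_n^-(T)$ otherwise. The bound on $M$ gives $\mathrm Ee^{-cT^2/2}=O(n^{-\alpha/2})$. Hence

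$$\sqrt n\,\mathrm E\ell(p_1,\hat\delta')=\mathrm Eh(T)+o(n^{-\alpha/2}).$$

By Fubini's theorem and dominated convergence,

$$\mathrm Eh(T)=\mathrm E\int_0^{\tau Z_+}M(v/\sqrt n)\,dv\sim\frac{K\tau^{1+\alpha}\,\mathrm E[Z_+^{1+\alpha}]}{1+\alpha}\,n^{-\alpha/2}.$$

With (13), this proves the limit for $t^*$.

*Other classifiers.* It remains to show that no classifier improves on $t^*$ by more than $O(n^{-1-\alpha})$. Take the pairs (5) with $s_i=\theta(x_i)$, and let $W=\sum_{i\ge2}v_i$.

Since $u_1\ne0$ implies $v_1=1$, and $\mathrm Eu_1=F_\beta(\theta)\,\mathrm Ev_1$, symmetry and independence give

$$\mathrm Ef(B_\theta)=F_\beta(\theta)\,n\,\mathrm E\frac{v_1}{1+W}.$$

Symmetry also gives $n\mathrm E[v_1/(v_1+W)]=P(V>0)$. Therefore $\mathrm Ef(B_\theta)=F_\beta(\theta)(1-e_n(\theta))$, where

$$e_n(\theta)=P(V=0)+n\,\mathrm E\phi(v_1,W),\qquad\phi(v,w)=\frac{v(1-v)}{(v+w)(1+w)} .$$

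For $v\in\{0,\gamma,1-\gamma,1\}$, we have $0\le\phi\le(1+w)^{-2}$ and $|\partial_w\phi|\le C(1+w)^{-3}$. Moreover $v_i\ge\gamma y_i$, and the first Chernoff bound gives

$$\mathrm E\Big(1+\gamma\sum_{i\ge3}y_i\Big)^{-k}=O(n^{-k})\qquad\text{for }k=2,3 .$$

In particular, $e_n(t^*)=O(1/n)$.

Let $\epsilon=P(\theta\ne t^*)$, and switch from $t^*$ to $\theta$ one instance at a time. Switching instance $j$ has an effect only if $\theta(x_j)\ne t^*(x_j)$, an event independent of the other labels. So the first instance changes $\mathrm E\phi$ by at most $C\epsilon/n^2$, and each other instance changes it by at most $C\epsilon/n^3$. It follows that

$$|e_n(\theta)-e_n(t^*)|\le C\epsilon/n+(1-\pi_1)^n .$$

By (1), $F^*-F_\beta(\theta)\ge\mathrm E[|p-\delta^*|\,\mathrm I(\theta\ne t^*)]$. Once $e_n(t^*)\le1/2$, we thus have, for every $\theta$,

$$\begin{aligned}G_n(t^*)-G_n(\theta)&=F_\beta(\theta)\big(e_n(t^*)-e_n(\theta)\big)-\big(F^*-F_\beta(\theta)\big)\big(1-e_n(t^*)\big)\\&\le\mathrm E\big(C/n-|p-\delta^*|/2\big)_++(1-\pi_1)^n\\&\le(C/n)\,M(2C/n)+(1-\pi_1)^n=O(n^{-1-\alpha}).\end{aligned}$$

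This is $o(n^{-(1+\alpha)/2})$, which completes the proof. ∎
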